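\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\x}{\mathbf x}
\newcommand{\p}{\mathbf p}
\newcommand{\q}{\mathbf q}
\newcommand{\z}{\mathbf z}
\newcommand{\uu}{\mathbf u}
\newcommand{\rr}{\mathbf r}
\newcommand{\nn}{\mathbf n}
\newcommand{\ee}{\mathbf e}
\newcommand{\mm}{\mathbf m}
\newcommand{\ii}{\mathbf i}
\newcommand{\g}{\mathbf g}
\newcommand{\F}{\mathbf F}
\newcommand{\E}{\mathcal E}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\inte}{\operatorname{int}}

\title{Minimum-Time Escape from a Reeds--Shepp Pursuer:\\ the Shape of the Field of View}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

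\begin{abstract}
We ask how the minimum-time escape game between an omnidirectional evader and a Reeds--Shepp pursuer, recently solved for a planar cone, depends on the shape of the field of view. The footprint of the sensor may be any closed set in front of the pursuer that is symmetric about its heading, in any dimension. If its half-width does not decrease with range, the relay that reverses at full speed and turns toward the evader attains the pursuer's value at every state and for every speed ratio $\nu$. Among footprints that are the closure of their interior, no others have this property. For these monotone footprints the escape time is given by explicit minimizations over two parameters. Against the relay the evader needs at most one corner, and none if $\nu\le1$; a corner of angle $\beta$ is made at a range of $\nu\tan(\beta/2)$ turning radii, whatever the footprint. For $\nu>1$ and $0\le b\le\nu$, the monotone footprints that hold an evader starting at any range $y>\nu$ on the front axis for the time $(y-b)/(\nu-1)$ have a least element under inclusion. It is explicit, convex and of finite width. For $\nu=2$, a half-width of $0.73$ turning radii does as well against such an evader as the whole half-space.
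\end{abstract}

\section{Introduction}\label{sec:intro}
How long a vehicle can keep a target in sight depends on how it is driven and on the shape of the region that its sensor covers. For a Reeds--Shepp car \cite{RS}, which has a minimum turning radius and may reverse, Ruiz solved the driving problem when that region is a planar cone of half-angle $0<\alpha<\pi/2$. The evader moves freely at $\nu$ times the pursuer's speed and tries to leave the cone as early as possible. The case $\nu\le1$ is treated in \cite{RuizI} and the case $\nu>1$ in \cite{RuizII}; we call these papers Part~I and Part~II. In Part~II the solution passes through three regimes, which differ in their barriers and dispersal lines. The pursuer's strategy is nevertheless the same \emph{relay} in all of them. In each, a distant evader chases the pursuer along the front axis and turns aside at a point $E$.

This paper treats the shape of the region, which we call the \emph{footprint}. We ask which features of the solution are due to the vehicle, which are due to the cone, and how much of the cone the pursuer needs. The surveillance games known to us fix the shape in advance: a disc \cite{LB,Braun}, or a cone carried by a forward-only car \cite{LO} or by a differential-drive robot \cite{RuizDDR}. Patsko and Turova \cite{PT} compute level sets of such games numerically. The closest results are Parts~I and~II, whose verification follows the characteristics of one planar cone.

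\paragraph{Contributions} Footprints are closed, lie in front of the pursuer and are symmetric about its heading, in any dimension $n\ge2$. A footprint is \emph{monotone} if its half-width does not decrease with range.
\begin{enumerate}[label=(\roman*)]
\item For every monotone footprint and every $\nu>0$, the relay attains the pursuer's value at every state, and a sampled feedback of the evader guarantees the same time to arbitrary precision. If a footprint is the closure of its interior and is not monotone, the relay fails to be optimal for every large $\nu$ (Theorem~\ref{thm:relay}).
\item For monotone footprints the escape time has an explicit formula that does not depend on $n$ (Theorem~\ref{thm:formula}). Against the relay it suffices for the evader to run along one straight segment or, if $\nu>1$, along two. The range at the corner and its angle obey a law in which the footprint does not appear.
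\item For $\nu>1$ we find the least monotone footprint that holds distant evaders on the front axis for a prescribed time (Theorem~\ref{thm:least}). It is convex and has finite width.
\item The point $E$ of Part~II is determined by the tangency of the cone to one of these least footprints (Corollary~\ref{cor:cone}). For other convex footprints, $E$ can be replaced by any nonempty compact subset of an interval (Corollary~\ref{cor:heights}).
\end{enumerate}

The proofs rest on a partial order: the evader prefers a larger distance from the axis and a smaller range. Orders are a standard source of extremal controls for monotone systems \cite{AS,SB}. Ours is not preserved when two copies of the system receive the same evader control, so the evader maintains it by the extremal aiming of Krasovskii and Subbotin \cite{KS}. Two observations of Ruiz point toward this order. On the rays of the cone, one pursuer control is best for both range and bearing (Part~I, Section~3), and a committed heading keeps the lateral offset above its nominal value (Part~II, Section~5.3). The tributary coordinates are taken from Part~II. Turning away and then fleeing straight is also the optimal behaviour of the car in the suicidal pedestrian game \cite{ETP}.

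Section~\ref{sec:setting} states the game and Section~\ref{sec:relay} characterizes the footprints for which the relay is optimal. Section~\ref{sec:formula} computes the escape time, Section~\ref{sec:least} constructs the least footprint, and Section~\ref{sec:cone} returns to the cone.

\section{Formulation and results from Parts I and II}\label{sec:setting}
We take the pursuer's top speed and minimum turning radius as units. The state is the evader's position $\x=(\xi,y)\in\R^{n-1}\times\R$ in the pursuer's frame, with $y$ along the heading, and
\begin{equation}\label{eq:dyn}
\dot\xi=u_\xi+y\,\omega,\qquad \dot y=u_y-v-\omega\cdot\xi,\qquad |\uu|\le\nu,\quad |\omega|\le|v|\le1 .
\end{equation}
The evader chooses $\uu=(u_\xi,u_y)$, and the pursuer chooses $v\in\R$ and $\omega\in\R^{n-1}$. For $n=2$ this is the system of Parts~I and~II. For $n=3$ it describes a reversing vehicle with bounded path curvature, in a frame that does not roll.

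Write $a=|\xi|$ and $\rho=|\x|$. We call $\hat\x=(a,y)$ the \emph{fold} of $\x$, and put $Q=\{a\ge0,\ y\ge0\}$. A \emph{footprint} is a nonempty closed set $K\subset\{y\ge0\}$ for which membership depends only on the fold. Such sets, and functions of the fold, are denoted by the same letters in $\R^n$ and in the $(a,y)$-plane.

\paragraph{Values} The payoff is $t_f=\inf\{t\ge0:\x(t)\notin K\}$. As in Part~I, $V_P$ is the value when the pursuer uses a nonanticipative strategy \cite{EK} against measurable evader controls, and $V_E$ is the value with the roles exchanged. A \emph{sampled feedback} holds on each sampling interval a constant control computed from the time and the sampled states. It is a nonanticipative strategy, and it determines a trajectory against every nonanticipative strategy of the opponent (Part~I, Appendix~B). Its guarantee therefore bounds both values.

\paragraph{The relay} A \emph{relay solution} is a solution of~\eqref{eq:dyn} with $v=-1$, with $\omega=-\xi/|\xi|$ where $\xi\ne0$, and with $|\omega|\le1$ where $\xi=0$. This inclusion is upper semicontinuous and convex valued, so solutions exist for every measurable $\uu$. Take two solutions with the same $\uu$, the first with $y\ge0$. Since $(\omega-\omega')\cdot(\xi-\xi')\le0$,
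\[
\tfrac12\tfrac{d}{dt}|\xi-\xi'|^2\le|y-y'|\,|\xi-\xi'|,\qquad |\dot y-\dot y'|\le|\xi-\xi'| .
\]
Hence the solution from a given state is unique up to $t_f$. The relay, continued by a constant control after $t_f$, is thus a nonanticipative strategy; for $n=2$ this is Lemma~1 of Part~I. Let $W(\x)$ be the infimum of $t_f$ over the relay solutions from $\x$, with $W=0$ outside $K$. Then $W\le V_P$, and we call the relay \emph{optimal} at $\x$ if $W(\x)=V_P(\x)$.

\paragraph{Plays} A \emph{play} is a locally Lipschitz curve $\p=(a,y)$ in $\{a\ge0\}$ such that, for some measurable planar control $\uu=(u_a,u_y)$ with $|\uu|\le\nu$,
\begin{equation}\label{eq:play}
\dot\p=\uu+\F(\p)+y\,\mathbf 1_{\{a=0\}}\,\ii\quad\text{a.e.},\qquad \F(a,y)=(-y,\,1+a),\quad \ii=(1,0).
\end{equation}
Here $u_a=0$ a.e.\ on $\{a=0\}$. Plays are exactly the folds of relay solutions: a play is realized in a fixed half-plane through the axis, with $\omega=0$ while it is on the axis. The plays from a given point on a bounded interval form a compact set for uniform convergence. Along a play, $\dot\rho=(\uu\cdot\p+y)/\rho$ where $\rho>0$.

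\paragraph{Tributary coordinates} Following Part~II, Section~3.3, define on $Q$
\begin{equation}\label{eq:coords}
R=\sqrt{y^2+a(a+2)},\qquad \sigma=2\arctan\frac{a}{R+y}\in[0,\tfrac\pi2],\qquad s=R-\nu\sigma,\qquad \chi=R-\sigma,
\end{equation}
with $\sigma=0$ at the origin. Then
\begin{equation}\label{eq:polar}
a+1=\cos\sigma+R\sin\sigma,\qquad y=R\cos\sigma-\sin\sigma .
\end{equation}
For $y>0$ we have $\nabla\chi=(\sin\sigma,\cos\sigma)$ and $\nabla\chi\cdot\F=1$, and on the axis $\chi=s=y$. Consequently, for every $\nu$,
\begin{equation}\label{eq:chi}
\dot\chi\ge1-\nu\quad\text{along plays in }\{y>0\}.
\end{equation}

\section{Footprints for which the relay is optimal}\label{sec:relay}
\subsection{Monotone footprints and the main result}
For $\z\in Q$ let
\[
D(\z)=\{\x:\ a(\x)\ge a(\z),\ \rho(\x)\le\rho(\z)\}.
\]
In the $(a,y)$-plane this is the circular segment spanned by the arc from $\z$ to its mirror image in $\{y=0\}$. It depends continuously on $\z$ in the Hausdorff metric. A footprint is \emph{monotone} if
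\begin{equation}\label{eq:mono}
\z\in Q\setminus K\quad\Longrightarrow\quad D(\z)\cap K=\emptyset .
\end{equation}
Equivalently, $K=\{y\ge0,\ a\le w(\rho)\}$ for a nondecreasing half-width $w$, where $w<0$ marks ranges at which nothing is seen.

Every convex footprint that contains a half-line of the front axis is monotone, because $\x\in D(\z)$ implies $a(\z)\le a(\x)$ and $y(\z)\ge y(\x)$. This covers cones, cones with the apex ahead of the axle, paraboloids, beams of constant width and the half-space. Removing a blind zone $\{\rho<\rho_0\}$ preserves monotonicity.

\begin{theorem}[Optimality of the relay]\label{thm:relay}
Let $K\subset\R^n$ be a footprint.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $K$ is monotone, and let $\nu>0$ and $\x_0\in K$. The relay guarantees $t_f\ge W(\x_0)$. For every $T>W(\x_0)$, a sampled feedback of the evader guarantees $t_f\le T$ against every pursuer control. Hence $V_E\le V_P=W$ on $K$.
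\item Suppose that $K$ is the closure of its interior and is not monotone. For every sufficiently large $\nu$ there is a state $\x_0\in K$ from which a constant pursuer control guarantees more than $W(\x_0)$.
\end{enumerate}
\end{theorem}

The inequality $V_E\le V_P$ can be strict, as it is at the corner of the holding region in Part~I, Theorem~2. The next statement, proved in Appendix~\ref{app:VE}, shows that this is exceptional.

\begin{proposition}[The two strategy values]\label{prop:VE}
Let $K$ be monotone and the closure of its interior, and let $\x_0\in\inte K$. Then $V_E(\x_0)=V_P(\x_0)=W(\x_0)$ for all but countably many $\nu$.
\end{proposition}

The reason for Theorem~\ref{thm:relay}(i) is visible in the coordinates $(a,\rho)$. The pursuer's steering acts only on $a$, with gain $|y|$, and its speed acts only on $\rho$, with gain $|y|/\rho$. The relay makes the best use of both, and neither gain is larger on $D(\z)$ than at $\z$.

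\subsection{The plane $y=0$}
The coordinates $(a,\rho)$ degenerate at $y=0$, so we treat this plane first. Let $\Sigma=\{(a,0):0\le a\le\nu-1\}$ if $\nu>1$, and $\Sigma=\emptyset$ if $\nu\le1$.

\begin{lemma}[Exit through $y=0$]\label{lem:plane}
(a) A play that starts in $Q$ and avoids $\Sigma$ on $[0,T)$ has $y>0$ on $(0,T)$, except that for $\nu=1$ it may begin by resting at the origin.

(b) Let $\hat\z\in\Sigma$ and $\varepsilon>0$. From a neighbourhood of $\z$, one constant evader control forces $y<0$ before time $\varepsilon$ against every pursuer control.
\end{lemma}
\begin{proof}
(a) We have $\dot y\ge1+a-\nu$. This is positive near every point of $\{y=0\}\setminus\Sigma$, except the origin when $\nu=1$. In that case $\dot y\ge a\ge0$, so $y$ vanishes at most on an initial interval, and the play is at the origin there if the interval has positive length.

(b) If $a(\z)<\nu-1$, take $\uu=(0,-\nu)$, for which $\dot y\le1+|\xi|-\nu<0$ near $\z$. Otherwise $\z=((\nu-1)e_1,0)$ for a unit vector $e_1$. Take $\uu=-\nu(\sin\delta\,e_1,\cos\delta)$ with $\delta>0$ small. Suppose that a trajectory from $\z$ with $|v|,|\omega|\le1$ keeps $y\ge0$ on $[0,2\delta]$, and let $\bar y$ be the maximum of $y$ there. Then $|\xi|\le\nu-1-\nu t\sin\delta+2\delta\bar y$, so
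\[
\dot y\le\nu(1-\cos\delta)-\nu t\sin\delta+2\delta\bar y .
\]
Integration gives first $\bar y=O(\delta^3)$ and then $y(2\delta)\le-\nu\delta^3+O(\delta^5)<0$, a contradiction. The trajectories with $|v|,|\omega|\le1$ from a compact set of states form a compact family, so the conclusion extends to a neighbourhood of $\z$.
\end{proof}

Define the \emph{exit set} $\E=(Q\setminus K)\cup\Sigma$. By Lemma~\ref{lem:plane},
\begin{equation}\label{eq:WE}
W(\x)=\inf\{T\ge0:\ \p(T)\in\E\text{ for some play $\p$ from }\hat\x\}.
\end{equation}

\subsection{Aiming at a moving segment}
The evader chooses a play $\p$ against an imaginary relay and runs toward $D(\p(t))$. We show that no real pursuer can shake it off this set.

\begin{lemma}[Aiming]\label{lem:aim}
Let $\p$ be a play in $Q$ on $[0,T]$ with positive ordinate on $(0,T)$, and let $\x_0\in D(\p(0))$. With $h=T/N$, let the evader hold on $[kh,(k+1)h)$ the velocity of norm $\nu$ directed from $\x(kh)$ to a nearest point of $D(\p(kh))$, or zero if $\x(kh)$ lies in that set. Given $\varepsilon>0$, for all large $N$ and every pursuer control, either $y(t)<0$ for some $t\le T$ or $\dist(\x(T),D(\p(T)))<\varepsilon$.
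\end{lemma}
\begin{proof}
Suppose that $y\ge0$ on $[0,T]$. Since $\dot\rho\le\nu+1$, all points below lie in a fixed ball. Let $M$ bound the speeds there, and let $C$ denote constants independent of $h$ and of the pursuer's control. Put $d(t)=\dist(\x(t),D(\p(t)))$, and use the subscript $k$ for values at time $kh$. Fix $\delta>0$ and take $h$ so small that the ordinate of $\p$ exceeds $Mh$ on $[\delta,T-\delta]$. We claim that
\begin{equation}\label{eq:step}
d_{k+1}^2\le d_k^2+Ch^2\qquad\text{if }d_k>0\text{ and }[kh,(k+1)h]\subset[\delta,T-\delta].
\end{equation}

\emph{The nearest point.} The state $\x_k$ and the nearest point $\q=(q_a,q_y)$ lie in a common half-plane through the axis, in which we use the coordinates $(a,y)$. Write $\p_k=(a_p,y_p)$ and $\rho_p=|\p_k|$. The segment $D(\p_k)$ is convex and symmetric in $y$, so $0\le q_y\le y_p$. The vector $\rr=\q-\x_k$ is an inner normal,
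\[
\rr=\mu_1\ii-\mu_2\,\q/|\q|,\qquad \mu_1,\mu_2\ge0,
\]
and there are three cases: $\q=\p_k$; $\q$ lies on the chord below $\p_k$ and $\mu_2=0$; $\q$ lies on the arc and $\mu_1=0$. Let $\iota$ be, respectively, the identity, the downward translation or the clockwise rotation about the origin that takes $\p_k$ to $\q$. The linear part of $\iota^{-1}$ takes $\rr$ to $\rr^0=\mu_1\ii-\mu_2\p_k/\rho_p$.

Put $\q'=\iota(\p_{k+1})$. This point shares $a$ or $\rho$ with $\p_{k+1}$. Its ordinate is at most that of $\p_{k+1}$ and at least $-Mh$. Hence $\q'\in D(\p_{k+1})$.

\emph{Motion of the segment.} We have $\rr^0\cdot\F(\p_k)=-\mu_1y_p-\mu_2y_p/\rho_p$. The last term of~\eqref{eq:play} acts during the step only if $a_p\le Mh$. Moreover $\rr^0\cdot\ii\le a_p$: this product equals $a_p-a(\x_k)$ in the first two cases and is nonpositive in the third. That term therefore contributes at most $Ch^2$, and
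\begin{equation}\label{eq:shadow}
\rr\cdot(\q'-\q)=\rr^0\cdot(\p_{k+1}-\p_k)\le h\bigl(\nu d_k-\mu_1y_p-\mu_2y_p/\rho_p\bigr)+Ch^2 .
\end{equation}

\emph{Motion of the state.} Let $J(a,y)=(y,-a)$, and let $\omega_1$ be the component of $\omega$ along the half-plane. During the step, $\rr\cdot\dot\x=\nu d_k-vr_y+\omega_1\,\rr\cdot J\x_k+O(h)$. Here $r_y=-\mu_2q_y/|\q|$ and $\rr\cdot J\x_k=\rr\cdot J\q=\mu_1q_y$. Thus
\begin{equation}\label{eq:real}
\rr\cdot(\x_{k+1}-\x_k)\ge h\bigl(\nu d_k-\mu_1q_y-\mu_2q_y/|\q|\bigr)-Ch^2 .
\end{equation}
Since $q_y\le y_p$, and $|\q|=\rho_p$ whenever $\mu_2>0$, the bracket in~\eqref{eq:real} is at least the bracket in~\eqref{eq:shadow}. Expanding $d_{k+1}^2\le|\rr+(\q'-\q)-(\x_{k+1}-\x_k)|^2$ gives~\eqref{eq:step}.

\emph{Summation.} The functions $d$ have a common modulus of continuity $m$, and $d(0)=0$. If $d_k=0$, then $d_{k+1}\le m(h)$. With~\eqref{eq:step} this gives
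\[
d(T)\le\bigl(m(\delta+h)^2+CTh\bigr)^{1/2}+m(\delta+h),
\]
which is less than $\varepsilon$ if we choose first $\delta$ and then $h$ small.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:relay}}
\paragraph{Sufficiency} The relay's guarantee is the definition of $W$. Let $T>W(\x_0)$. By~\eqref{eq:WE}, some play $\p$ from $\hat\x_0$ is in $\E$ at a time $T'<T$. Stop it at its first contact with $\Sigma$, if that comes earlier, and delete any initial rest at the origin. If now $T'=0$, Lemma~\ref{lem:plane}(b) applies. Otherwise $\p$ has positive ordinate on $(0,T')$, and the evader uses Lemma~\ref{lem:aim}.

If $\p(T')\notin K$, the compact set $D(\p(T'))$ is at positive distance from $K$ by~\eqref{eq:mono}, so $t_f\le T'$ for large $N$. If $\p(T')\in\Sigma$, then $D(\p(T'))$ consists of the points with fold $\p(T')$. Unless the state has already left $K$, it is close to one of them at time $T'$, and Lemma~\ref{lem:plane}(b) gives an exit before $T$. The strategy is a sampled feedback, so $V_E\le W$ and $V_P\le W$.

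\paragraph{Necessity} Let $\Omega$ be the open quadrant and $A=\Omega\setminus\inte K$. Call a unit vector $\nn$ a \emph{normal} at $\z\in A$ if $\z$ is on the boundary of an open disc contained in $\Omega\setminus A$ and $\nn$ points from $\z$ to its centre. We use Bony's theorem \cite{Bony,Red}: if a Lipschitz field $X$ satisfies $X(\z)\cdot\nn\le0$ for all such $\z$ and $\nn$, then forward integral curves of $X$ that start in $A$ stay in $A$ as long as they stay in $\Omega$.

Suppose that every normal satisfies $n_y\ge0$ and $\Phi:=\nn\cdot J\z\le0$. Then $A$ is invariant under downward translation and clockwise rotation within $\Omega$. These two motions lead from $\z\in\Omega$ to every point of $D(\z)\cap\Omega$. Hence $\z\in K$ whenever $\z\in\Omega$ and $D(\z)$ meets $\Omega\cap\inte K$.

Now let $\z\in Q$ and $\x\in D(\z)\cap K$. Choose $\x_k\to\hat\x$ in $\Omega\cap\inte K$, and let $\z_k\in\Omega$ have $a=\min\{a(\x_k),a(\z)+1/k\}$ and $\rho=\max\{\rho(\x_k),\rho(\z)\}$. Then $\x_k\in D(\z_k)$ and $\z_k\to\z$, so $\z\in K$. Thus $K$ would be monotone.

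Since it is not, there are $\z$ and a normal $\nn$ with
\[
c^*:=|n_y|+|\Phi|>n_y-\Phi=\nn\cdot\F(\z)=:c .
\]
Let $\nu>1+|\z|$, so that $\nu>c^*$ and $\nu>|\F(\z)|$. For small $t>0$, let $\x_t=\z+t(\nu\nn-\F(\z))+O(t^2)$ be the state from which the control $-\nu\nn$ reaches $\z$ in time $t$ against the relay. The point $\z$ is a limit of points outside $K$, and plays from $\z$ cover a neighbourhood of it in arbitrarily short time. Hence $W(\x_t)\le t$.

The ball of $\R^n$ with the centre and radius of the disc lies in $K$. Let the pursuer hold the control with $|v|=|\omega|=1$ that maximizes $\nn\cdot\dot\x$ at $\z$. For times of order $t$ the state stays within $O(t)$ of $\z$, and $\nn\cdot\dot\x\ge-(\nu-c^*)-O(t)$. It remains in the ball while $\nn\cdot(\x-\z)$ exceeds a fixed multiple of $t^2$. Therefore
\[
t_f\ge\frac{\nu-c}{\nu-c^*}\,t-O(t^2)>t\ge W(\x_t)
\]
for small $t$, whatever the evader does. \qed

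\section{The escape time}\label{sec:formula}
Throughout this section $K$ is monotone. By Theorem~\ref{thm:relay}, it remains to solve the one-player problem~\eqref{eq:WE}.

\subsection{Dashes, the chase and dodges}
Let $\mathcal R_t$ be the counterclockwise rotation by $t$, and let $\ee(\gamma)=(\sin\gamma,-\cos\gamma)$. The \emph{dash} from $\p$ with heading $\gamma$ is
\begin{equation}\label{eq:dash}
X(t;\p,\gamma)=\mathcal R_t(\p+\ii)+\nu t\,\ee(\gamma+t)-\ii .
\end{equation}
It solves $\dot X=\nu\ee(\gamma+t)+\F(X)$, so it is a play while $a\ge0$. Seen from the ground, the evader runs straight at full speed and the pursuer backs along a tightest circle. Put
\begin{equation}\label{eq:P}
P(\p)=\inf\{t\ge0:\ \text{for some }\gamma,\ X(\cdot\,;\p,\gamma)\text{ has }a\ge0\text{ on }[0,t]\text{ and }X(t;\p,\gamma)\in\E\}.
\end{equation}

By~\eqref{eq:polar}, the dash from $\p$ with heading $-\sigma(\p)$ is the \emph{tributary} of Part~II. Along it $R$ decreases at rate $\nu$ and $\sigma$ at rate $1$, so it arrives at $(0,s(\p))$ at time $\sigma(\p)$ with control $(0,-\nu)$. The \emph{chase} is the play on the axis with that same control, for which $\dot y=1-\nu$.

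For $\eta\ge0$ put
\begin{equation}\label{eq:law}
\beta(\eta)=2\arctan(\eta/\nu),\qquad\text{that is,}\qquad \eta=\nu\tan(\beta/2).
\end{equation}
The \emph{dodge} from height $\eta$ is the dash $Y(\eta,t)=X(t;(0,\eta),\beta(\eta))$, with $(\eta,t)$ in
\[
\Theta=\bigl\{(\eta,t):\ \eta\ge0,\ 0\le t\le\max(0,\tfrac\pi2-\beta(\eta))\bigr\}.
\]
Only dodges from heights $\eta<\nu$ have positive duration.

\begin{lemma}[Admissibility]\label{lem:adm}
Let $\nu>1$. Every dodge is a play, and so is the tributary from $\p\in Q$ on $[0,\sigma(\p)]$ if $s(\p)\ge0$.
\end{lemma}
\begin{proof}
On a dodge,
\[
a=\cos t-1-\eta\sin t+\nu t\sin(\beta+t)\ge\nu t\bigl[\sin(\beta+t)-\tan(\beta/2)-t/2\bigr].
\]
The bracket is concave on $[0,\pi/2-\beta]$. It is nonnegative at $t=0$, and also at $t=\pi/2-\beta$ because $\tan(\pi/4)-\tan(\beta/2)\ge\pi/4-\beta/2$. On the tributary, with $\sigma'\in[0,\pi/2]$ the remaining time,
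\[
a=(s+\nu\sigma')\sin\sigma'-1+\cos\sigma'\ge\sigma'\sin\sigma'-1+\cos\sigma'\ge0 .\qedhere
\]
\end{proof}

\subsection{The formula}
For $\nu>1$ let
\begin{equation}\label{eq:bK}
b_K(s)=\sup\{\eta-(\nu-1)t:\ (\eta,t)\in\Theta,\ \eta\le s,\ Y(\eta,t)\in\E\}.
\end{equation}
Thus $b_K(s)=-\infty$ for $s<0$, and $b_K(s)\ge0$ for $s\ge0$ because $Y(0,0)\in\Sigma$.

\begin{theorem}[Escape time]\label{thm:formula}
Let $K\subset\R^n$ be a monotone footprint and $\x\in K$. If $\nu\le1$, then $W(\x)=P(\hat\x)$. If $\nu>1$, then
\begin{equation}\label{eq:formula}
W(\x)=\min\Bigl\{P(\hat\x),\ \frac{\chi(\hat\x)-b_K(s(\hat\x))}{\nu-1}\Bigr\}.
\end{equation}
\end{theorem}

The second term describes a tributary, a chase and a dodge. On the ground the tributary and the chase are collinear, so the evader's path has a single corner, whose angle $\beta$ and range $\eta$ satisfy~\eqref{eq:law}. The footprint only selects where on this curve the corner is made. Against a pursuer that departs from the relay, the evader follows the same play through Lemma~\ref{lem:aim}.

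\subsection{Proof of Theorem~\ref{thm:formula}}
Let $\nu>1$ and $\eta\le s$. The tributary, the chase down to $\eta$ and a dodge of duration $t$ form a play by Lemma~\ref{lem:adm}. Its duration is
\begin{equation}\label{eq:duration}
\sigma+\frac{s-\eta}{\nu-1}+t=\frac{\chi-\eta+(\nu-1)t}{\nu-1}.
\end{equation}
Together with~\eqref{eq:WE} and~\eqref{eq:P}, this bounds $W$ from above by the stated expressions, for every $\nu$.

For the reverse bound, take any play from $\hat\x$ that reaches a point $\z\in\E$. The compact set $\mathcal C=(D(\z)\cap Q)\cup\Sigma$ is contained in $\E$, and it contains $D(\mathbf c)\cap Q$ for each $\mathbf c\in\mathcal C$. By compactness, some play $\p^*=(a^*,y^*)$ from $\hat\x$ reaches $\mathcal C$ in the least time $T$. It suffices to find a play of one of the two stated types that reaches $\mathcal C$ at time $T$. We may assume $T>0$. Then $y^*>0$ on $(0,T)$, by Lemma~\ref{lem:plane}(a) and minimality.

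\begin{lemma}[No shortcut]\label{lem:short}
Let $0\le t'<t''\le T$. No play from $\p^*(t')$ reaches $D(\p^*(t''))$ in less time than $t''-t'$. In particular, no such play has, after the time $t''-t'$, both a smaller range than $\p^*(t'')$ and a larger offset $a$. If $a^*(t'')=0$, a smaller range alone is impossible.
\end{lemma}
\begin{proof}
Suppose that a play reaches $\q\in D(\p^*(t''))$ too early. By the minimality of $T$ it has not met $\Sigma$, so $\q\in Q$, and also $t''<T$. Apply Lemma~\ref{lem:aim} from $\q$ to the remainder of $\p^*$, with the pursuer using the relay. The resulting play either meets $\Sigma$ or ends within $\varepsilon$ of $D(\p^*(T))$. Letting $\varepsilon\to0$, compactness gives a play from $\q$ that meets $\mathcal C$ within the time $T-t''$. This contradicts minimality. The last two statements follow because strict inequalities already hold slightly earlier.
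\end{proof}

\paragraph{Arcs off the axis} Let $a^*>0$ on an open interval, and take $t'<t''$ close together in it. The plays from $\p^*(t')$ solve the linear equation $\dot\p=\uu+\F(\p)$ during the time $t''-t'$. Their end points fill a disc of radius $\nu(t''-t')$. Its boundary is reached only by dashes, and the final control of such a dash is an outer normal.

A small displacement in the direction $(\delta,-1)$, with $\delta>0$ small, increases $a$ and decreases $\rho$. By Lemma~\ref{lem:short} it cannot lead from $\p^*(t'')$ into the disc. Hence $\p^*(t'')$ is on the boundary and the control there has $u_y\le0$. So \emph{on the whole interval $\p^*$ is a dash with $u_y\le0$}.

If $a^*>0$ on $(0,T)$, we are done. Otherwise let $t_1\le t_2$ be the first and last zeros of $a^*$ in $[0,T]$. Then $t_1<T$ and $t_2>0$.

\paragraph{The first contact} Suppose that $t_1>0$, and let $\uu$ be the control on arrival. Over $[t_1-\epsilon,t_1]$ the range changes by $\epsilon(u_y+1)+o(\epsilon)$. With the control $(0,-\nu)$ it would change by $\epsilon(1-\nu)+o(\epsilon)$. Lemma~\ref{lem:short} forces $\uu=(0,-\nu)$.

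Consequently $\p^*(t_1-\sigma')$ is given by~\eqref{eq:polar} with $\sigma=\sigma'$ and $R=y^*(t_1)+\nu\sigma'$, and $y^*\ge0$ forces $t_1<\pi/2$. The first arc is therefore the tributary, with
\[
t_1=\sigma(\hat\x),\qquad y^*(t_1)=s(\hat\x).
\]
These equalities also hold if $t_1=0$.

\paragraph{Between the contacts} Suppose that $t_1<t_2$. Then $y^*(t_2)<y^*(t_1)$, since otherwise $\p^*(t_1)\in D(\p^*(t_2))$. By~\eqref{eq:chi}, $y^*(t_1)-y^*(t_2)\le(\nu-1)(t_2-t_1)$. Hence $\nu>1$, and the chase joins the two points at least as fast as $\p^*$ does. By minimality it takes the same time, so we may assume that $\p^*$ is the chase on $[t_1,t_2]$. If $t_2=T$ we are done, with a dodge of duration zero.

\paragraph{The corner} It remains to treat $0<t_2<T$. Put $\eta=y^*(t_2)>0$, and let $\beta$ be the initial heading of the last dash. Since $\dot a\ge0$ at its start, $\nu\sin\beta\ge\eta$, and we take $\beta\in(0,\pi)$. Since $u_y\le0$ along it,
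\begin{equation}\label{eq:window}
\beta+(T-t_2)\le\pi/2 .
\end{equation}

We describe motions near $(0,\eta)$ to first order by the pair $\g=(\dot a,\,1-\dot\rho)$. The evader wants both coordinates to be large. Off the axis the available pairs fill the disc $\mathcal V$ with centre $(-\eta,0)$ and radius $\nu$. The last dash, the chase and the arriving tributary have, respectively,
\[
\g_\beta=(\nu\sin\beta-\eta,\ \nu\cos\beta),\qquad \g_c=(0,\nu),\qquad \g_0=(-\eta,\nu).
\]
The outer normal of $\mathcal V$ at $\g_\beta$ is $(\sin\beta,\cos\beta)$, and
\begin{equation}\label{eq:tangent}
(\g_c-\g_\beta)\cdot(\sin\beta,\cos\beta)=\sin\beta\,\bigl(\eta-\nu\tan(\beta/2)\bigr).
\end{equation}

Suppose first that $\eta>\nu\tan(\beta/2)$. By~\eqref{eq:tangent}, $\g_c$ lies beyond the tangent to $\mathcal V$ at $\g_\beta$. So $\g_\beta$ is interior to the convex hull of $\mathcal V\cup\{\g_c\}$, and some $\mu\g_c+(1-\mu)\g$ with $\g\in\mathcal V$, $0\le\mu<1$, exceeds it in both coordinates. The first coordinate of $\g$ is then positive. From time $t_2$, chase for $\mu\epsilon$ and hold the control of $\g$ for $(1-\mu)\epsilon$. For small $\epsilon$ this play contradicts Lemma~\ref{lem:short}.

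Suppose next that either $t_1=t_2$, or $t_1<t_2$ and $\eta<\nu\tan(\beta/2)$. The incoming pair $\g_-$ is $\g_0$ in the first case and $\g_c$ in the second. In both cases it lies strictly on the inner side of the tangent at $\g_\beta$. For small $\mu>0$, the point $\mu\g_-+(1-\mu)\g_\beta$ is then interior to $\mathcal V$, and some $\g\in\mathcal V$ exceeds it in both coordinates. Hold the control of $\g$ on $[t_2-\mu\epsilon,\,t_2+(1-\mu)\epsilon]$. To first order $a$ is affine in time and positive at the end. At the start, either $a$ is positive to first order, or $a=0$ and $\dot a>0$. So this is a play for small $\epsilon$, and it again contradicts Lemma~\ref{lem:short}.

Therefore $t_1<t_2$, which implies $\nu>1$, and $\eta=\nu\tan(\beta/2)$. By~\eqref{eq:window}, $(\eta,T-t_2)\in\Theta$. Thus $\p^*$ consists of the tributary, a chase and a dodge, and $T$ is given by~\eqref{eq:duration}. For $\nu\le1$ every contact in $(0,T)$ has been excluded, so $\p^*$ is a single dash. \qed

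\section{The least footprint}\label{sec:least}
Throughout this section $\nu>1$. An evader that starts at $(0,y)$ with $y>\nu$ cannot leave the axis against the relay until its range has fallen to $\nu$. We ask how small the footprint can be if this evader is to stay in view as long as the chase takes to reach a given range $b$.

For $0\le b\le\nu$ put
\[
t_b(\eta)=\frac{\eta-b}{\nu-1},\qquad \gamma_b(\eta)=\beta(\eta)+t_b(\eta).
\]
The function $\gamma_b$ increases, and it takes the value $\pi/2$ at a unique $\eta_b\in[b,\nu]$. Let $\Gamma_b(\eta)=Y(\eta,t_b(\eta))$ for $b\le\eta\le\eta_b$. These are the positions reached by the dodges at the moment when the chase would reach $b$. Explicitly, with $t=t_b(\eta)$ and $\gamma=\gamma_b(\eta)$,
\begin{equation}\label{eq:Gamma}
\Gamma_b(\eta)=\bigl(\cos t-1-\eta\sin t+\nu t\sin\gamma,\ \ \sin t+\eta\cos t-\nu t\cos\gamma\bigr).
\end{equation}
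Let $K_b$ be the footprint whose image in $Q$ consists of the points on or vertically above $\Gamma_b$. In particular, $K_\nu$ is the part $y\ge\nu$ of the axis.

\begin{lemma}[Geometry of $K_b$]\label{lem:pencil}
For $b<\nu$, $\Gamma_b$ is a strictly convex arc that leaves $(0,b)$ at the angle $\beta(b)$ to the horizontal and ends with a vertical tangent. For every $b\in[0,\nu]$, $K_b$ is convex and monotone. For $0\le\gamma\le\pi/2$, the function $H_b(\gamma)=\max_{\p\in K_b}\ee(\gamma)\cdot\p$ is
\begin{equation}\label{eq:H}
H_b(\gamma)=\begin{cases}-b\cos\gamma,&\gamma\le\beta(b),\\[2pt]
\sin\beta-\eta\cos\beta+\nu(\gamma-\beta)-\sin\gamma,&\gamma=\gamma_b(\eta),\ \beta=\beta(\eta).\end{cases}
\end{equation}
The sets $K_b$ decrease as $b$ increases, and $K_b$ has the finite half-width $H_b(\pi/2)$.
\end{lemma}
\begin{proof}
Put $\gamma=\beta+t$ and $\mm(\gamma)=(\cos\gamma,\sin\gamma)$. By~\eqref{eq:law}, $\eta\sin\beta=\nu(1-\cos\beta)$ and $\nu\sin\beta=\eta(1+\cos\beta)$. Differentiating~\eqref{eq:dash} gives
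\begin{align}
\partial_tY&=(\nu-1)\cos\beta\;\ee(\gamma)+(\sin\beta-\eta\cos\beta+\nu t)\,\mm(\gamma),\label{eq:Yt}\\
\partial_\eta Y&=-\cos\beta\;\ee(\gamma)+(\sin\beta+\nu t\beta')\,\mm(\gamma).\notag
\end{align}
Hence
\[
\Gamma_b'=\partial_\eta Y+\frac{\partial_tY}{\nu-1}=\Bigl(\frac{\eta+\nu t}{\nu-1}+\nu t\beta'\Bigr)\mm(\gamma_b).
\]
The coefficient is positive for $\eta>0$, and $\gamma_b$ increases from $\beta(b)$ to $\pi/2$. This gives the shape of $\Gamma_b$ and the convexity of $K_b$, and so its monotonicity. The outer normal at $\Gamma_b(\eta)$ is $\ee(\gamma_b(\eta))$, which gives~\eqref{eq:H}.

In $Q$, the set $K_b$ is cut out by the inequalities $\ee(\gamma)\cdot\p\le H_b(\gamma)$. At fixed $\gamma$, $\partial_bH_b=-\cos\gamma$ in the first range of~\eqref{eq:H}. In the second range, $\ee\cdot\Gamma_b'=0$ and~\eqref{eq:Yt} give $\partial_bH_b=-\ee\cdot\partial_tY/(\nu-1)=-\cos\beta$. The two ranges join continuously, so $H_b$ is nonincreasing in $b$, and strictly decreasing if $\gamma<\pi/2$.
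\end{proof}

\begin{theorem}[Least footprint]\label{thm:least}
Let $\nu>1$ and $0\le b\le\nu$, and let $K\subset\R^n$ be a monotone footprint. Then
\begin{equation}\label{eq:perf}
V_P(0,y)\ge\frac{y-b}{\nu-1}\quad\text{for all }y>\nu
\end{equation}
if and only if $K\supset K_b$. No footprint has $V_P(0,y)>y/(\nu-1)$. Hence, from these states, $K_0$ holds the evader exactly as long as the half-space $\{y\ge0\}$ does.
\end{theorem}
\begin{proof}
Let $y>\nu$. Every dash from $(0,y)$ enters $\{a<0\}$ at once, because $\dot a=u_a-y<0$. Theorems~\ref{thm:relay} and~\ref{thm:formula} therefore give
\[
V_P(0,y)=\frac{y-b_K(y)}{\nu-1}.
\]
This also holds if $(0,y)\notin K$, when both sides vanish. So~\eqref{eq:perf} is equivalent to
\begin{equation}\label{eq:avoid}
Y(\eta,t)\notin\E\quad\text{whenever }(\eta,t)\in\Theta\text{ and }\eta-(\nu-1)t>b .
\end{equation}

Assume~\eqref{eq:avoid}. Every point of $\Gamma_b$ is a limit of such points $Y(\eta,t)$: decrease $t$ if $\eta>b$, and increase $\eta$ if $\eta=b$. As $K$ is closed, it contains $\Gamma_b$. As it is monotone, it contains $K_b$.

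Conversely, assume $K\supset K_b$, and let $(\eta,t)\in\Theta$ have $b'=\eta-(\nu-1)t>b$. If $\eta>\nu$, then $Y(\eta,t)=(0,\eta)\in K_b$. Otherwise $Y(\eta,t)\in\Gamma_{b'}\subset K_{b'}\subset K_b$, by Lemma~\ref{lem:pencil}. In both cases the ordinate is positive, so $Y(\eta,t)\notin\E$.

Finally, every footprint is contained in the half-space, which is monotone and has $b_K(y)\ge0$.
\end{proof}

For a monotone $K\supset K_\nu$, let $b(K)$ be the least $b$ with $K_b\subset K$. By Theorem~\ref{thm:least} and its proof, $V_P(0,y)=(y-b(K))/(\nu-1)$ for all $y>\nu$. One number thus measures the worth of the sensor against distant evaders on the axis. For example, if $\nu=2$, then $\eta_0$ solves $\eta+2\arctan(\eta/2)=\pi/2$. This gives $\eta_0\approx0.805$ and the half-width $H_0(\pi/2)\approx0.723$.

\section{Comparison with the conic game}\label{sec:cone}
Let $\nu>1$. In Part~II, Section~3.2, the escape time $W_E$ at the point $E=(0,y_E)$ is the unique root $t\in[0,\pi/2-\alpha]$ of
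\begin{equation}\label{eq:fE}
\cos\alpha-\nu t+\frac{\nu\cos\theta\sin\theta}{1+\sin\theta}-\cos\theta=0,\qquad\theta=\alpha+t,
\end{equation}
and $y_E=\nu\cos\theta/(1+\sin\theta)$ at that root. With $\beta=\pi/2-\theta$, the formula for $y_E$ is the law~\eqref{eq:law}. Equation~\eqref{eq:fE}, obtained there from a viscosity test, is a tangency condition.

\begin{corollary}[The point $E$]\label{cor:cone}
Let $\nu>1$, and let $K\subset\R^n$ be the circular cone of half-angle $0<\alpha<\pi/2$ with apex at the origin. Then $b(K)=y_E-(\nu-1)W_E$, and the boundary of $K$ is tangent to $K_{b(K)}$ at the points with fold $\Gamma_{b(K)}(y_E)$.
\end{corollary}
\begin{proof}
Let $\gamma=\pi/2-\alpha$. Then $K_b\subset K$ if and only if $H_b(\gamma)\le0$. We have $H_\nu(\gamma)<0$, and $H_0(\gamma)>0$ because $\Gamma_0$ leaves the origin horizontally. So $b(K)$ is the unique root of $H_b(\gamma)=0$. It is positive, so the second line of~\eqref{eq:H} applies. Setting $\beta=\pi/2-\theta$ there gives~\eqref{eq:fE}, with $t=W_E$ and $\eta=y_E$.
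\end{proof}

For $(\nu,\alpha)=(1.1,10^\circ)$, the values $y_E=0.55154$ and $W_E=0.46673$ of Part~II give $b(K)\approx0.505$. The set $K_{b(K)}$ has half-width about $0.17$. It sees nothing at ranges below $b(K)$, yet it holds a distant evader on the axis exactly as long as the cone does.

The cone has a single point $E$ because each ray touches a strictly convex arc only once. For other footprints the optimal corner is far from unique.

\begin{corollary}[Optimal corners]\label{cor:heights}
Let $\nu>1$ and $0<b<\nu$, and let $I\subset(b,\eta_b)$ be nonempty and compact. There is a convex monotone footprint with the following property. From every $(0,y)$ with $y>\nu$, the chase followed by the dodge from a height $\eta\in[0,\nu]$ exits at the optimal time if and only if $\eta\in I$.
\end{corollary}
\begin{proof}
Let $K$ be the set of $\x$ with $y\ge0$ and $\ee(\gamma)\cdot\hat\x\le H_b(\gamma)$ for all $\gamma\in\gamma_b(I)$. It is convex and contains $K_b$, so no play exits before $T=(y-b)/(\nu-1)$.

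If $\eta\in I$, the dodge reaches one of the bounding lines at time $T$. By~\eqref{eq:Yt} it crosses that line with normal speed $(\nu-1)\cos\beta>0$, so $W(0,y)=T$. If $\eta>\eta_b$, the dodge ends before $T$. For every other $\eta\notin I$, the state at time $T$ is $(0,b)$ or $\Gamma_b(\eta)$. These points are interior to $K$, by the strict convexity of $\Gamma_b$ and the compactness of $I$.
\end{proof}

Table~\ref{tab:compare} compares the two settings. For planar cones, Parts~I and~II remain more detailed in two respects: they locate barriers and dispersal lines, and they determine $V_E$ at every state for every $\nu$.

\begin{table}[!htbp]
\centering\small
\caption{The conic game and the game with a monotone footprint.}\label{tab:compare}
\renewcommand{\arraystretch}{1.15}
\begin{tabularx}{\linewidth}{@{}lXX@{}}
\toprule
 & Parts I and II & This paper\\
\midrule
Footprint & planar cone, $0<\alpha<\pi/2$ & any monotone footprint, $n\ge2$\\
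Pursuer & relay & relay\\
Evader & primary and tributary feedbacks, or a committed heading & aiming at the segment $D(\p(t))$\\
Escape time & characteristics, by regime & Theorem~\ref{thm:formula}\\
Corner, $\nu>1$ & the point $E$ & on $\eta=\nu\tan(\beta/2)$, possibly at many heights\\
$V_E=V_P$ & except at one corner when $\nu\le1$ & at each interior state, for all but countably many $\nu$, if $K=\overline{\inte K}$\\
\bottomrule
\end{tabularx}
\end{table}

\section{Conclusion}\label{sec:concl}
The relay, the tributaries and the law of the corner come from the vehicle. They solve the escape game for every symmetric forward footprint whose half-width does not decrease with range, in every dimension. Among footprints that are the closure of their interior, this condition is also necessary for the relay to be optimal at all speed ratios. The footprint enters only through the exit times of explicit arcs.

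Against a faster evader that starts far away on the axis, the value of a monotone footprint containing $K_\nu$ is decided by the largest set $K_b$ that fits inside it. The minimality of $K_b$ is relative to monotone footprints and to these initial states. We make no claim about asymmetric or nonmonotone designs, for which the pursuer may need another strategy.

\appendix
\section{Proof of Proposition~\ref{prop:VE}}\label{app:VE}
Write $W_\nu$ for $W(\x_0)$ at speed ratio $\nu$. Let $W^-_\nu$ be the infimum of the times at which relay solutions from $\x_0$ meet $\partial K$.

\emph{The sampled relay.} Let the pursuer hold $v=-1$ and $\omega=-\xi(kh)/|\xi(kh)|$ on each sampling interval, with $\omega=0$ if $\xi(kh)=0$. Fix $T<W_\nu^-$, and suppose that for a sequence $h\to0$ some evader controls give exits by time $T$. Along a subsequence the trajectories converge uniformly and the controls converge weakly. The limit has $|\omega|\le1$, and $\omega=-\xi/|\xi|$ where $\xi\ne0$. It is thus a relay solution that meets $\partial K$ by time $T$, which is impossible. Hence $V_E(\x_0)\ge W_\nu^-$.

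\emph{A faster evader.} We show that $W_{\nu'}\le W_\nu^-$ for $\nu'>\nu$. Let a play of speed $\nu$ first meet $\partial K$ at a point $\z$, at a time $T>0$. If $\z$ has zero ordinate, then $\z\in\Sigma$ by Lemma~\ref{lem:plane}(a), and $W_{\nu'}\le W_\nu\le T$. If $\z$ is in the open quadrant, use the spare speed $\nu'-\nu$ on a short final interval. The end points then fill a neighbourhood of $\z$, which contains points outside $K$.

If $\z=(0,y)$ with $y>0$, the control $(0,-\nu')$ on a short final interval reaches a point with $\rho<y$. If this point were in $K=\overline{\inte K}$, then $K$ would contain a point with $a>0$ and $\rho<y$. By monotonicity $\z$ would be interior to $K$. So the point is outside $K$, and again $W_{\nu'}\le T$.

Together with Theorem~\ref{thm:relay}(i), this gives
\[
\lim_{\nu'\downarrow\nu}W_{\nu'}\le V_E(\x_0)\le V_P(\x_0)=W_\nu .
\]
The function $\nu\mapsto W_\nu\in[0,\infty]$ is nonincreasing, so the two ends agree for all but countably many $\nu$. \qed

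\end{document}
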